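# Causal Discovery without Path Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Eberhardt and Scheines that the graph of a linear causal model with $N$ observed variables and arbitrary latent confounding is determined by $N$ single-variable experiments, and in the worst case by no fewer. Sufficiency follows from one observation: a wrong equation is exposed by randomizing the last variable whose coefficient is wrong. Necessity follows by rewriting one equation. The proof needs no path sums, total effects or matrix inverses, and it does not assume faithfulness. It also locates the confounded pairs, and the sufficiency argument carries over to soft interventions and to nonlinear additive models.

## 1 INTRODUCTION

A farmer who waters randomly chosen plots and sees no change in yield may conclude that water does nothing for the crop. She may be wrong: water could help the crop and also help the weeds that choke it. Comparing plots with equal weed cover does not settle the matter, since unmeasured soil quality may affect both weeds and yield. She could control water and weeds in the same trial. But what if each trial can control only one quantity?

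Without latent variables, $N-1$ such trials determine the causal graph over $N>2$ variables under the usual assumptions (Eberhardt et al. 2006). With latent variables, independence tests among the observed variables no longer suffice (Eberhardt 2007). In *Causal Path Computation*, Eberhardt and Scheines show that $N$ trials are enough if the model is linear. They order the variables, then order the directed paths, and account for each experimental correlation path by path.

The simplest earlier proof known to us replaces this accounting by linear algebra. It rests on the following result (see Eberhardt et al. 2010, Hyttinen et al. 2012), which we quote only for comparison.

**Theorem 1.1** (Total Effects). *Let $\mathbf B$ be the coefficient matrix of an acyclic linear model, and let $\mathbf T_{ji}$ be the regression slope of $X_j$ on $X_i$ when $X_i$ alone is randomized. Then $\mathbf T=(\mathbf I-\mathbf B)^{-1}$, and hence $\mathbf B=\mathbf I-\mathbf T^{-1}$.*

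Recent identifiability results take the same route (Zhang & Li 2026, Li 2026). Like path computation, it first works out how an intervention propagates through the model and then undoes the propagation. Can both steps be omitted? We show that they can. It is enough to know that an intervention leaves the earlier variables alone.

## 2 TESTING FOR CORRELATION WITH RESIDUALS

We prove the main theorem of Eberhardt and Scheines and its companion on confounding, keeping their numbering. Both concern acyclic models with $N\ge 2$ observed variables in the large sample limit. Section 3 gives the definitions.

**Theorem 2.1** (Single Interventions, Observed Structure). *In a linear model with arbitrary latent confounding, randomizing each of the $N$ observed variables in turn determines the graph over these variables and all its coefficients. No strategy that uses at most $N-1$ single-variable experiments determines the graph of every such model.*

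**Theorem 2.2** (Single Interventions, Confounding). *If $N\ge3$, or if passive observations are also available, the same $N$ experiments determine which pairs of variables are confounded. No strategy that uses at most $N-1$ single-variable experiments does so for every model.*

Both lower bounds allow the strategy to be adaptive and to receive passive observations free of charge. The proviso in Theorem 2.2 is implicit in the original algorithm, which needs each pair to be left unmanipulated in some data set. Section 4 shows that it cannot be dropped.

The idea is to test a proposed equation for one variable by asking whether its residual responds to the randomization of any other variable. Its ingredients have precedents. The test is the usual instrumental variable condition, and expanding it in total effects gives the linear constraints of Hyttinen et al. (2010, 2012). The choice of a last variable with a wrong coefficient is borrowed from Peters et al. (2016), who use it to identify causal parents in unconfounded linear Gaussian models. The lower bound uses the familiar fact that an edge can be traded for confounding (Pearl 2000). Other lower bounds of this kind appear in Hyttinen et al. (2012), Zhang & Li (2026) and Li (2026). Our contribution is to reduce the full theorems to these few steps.

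### 2.1 EXAMPLE

Let $X_1$ be water, $X_2$ weeds and $X_3$ yield, with

$$X_1=e_1,\qquad X_2=X_1+e_2,\qquad X_3=X_1-X_2+e_3 .$$

Soil quality may make the three errors dependent in any way.

Suppose we guess that yield has no observed causes. The residual is then $X_3=e_3+X_1-X_2$. Both coefficients of the guess are wrong, yet the experiment on $X_1$ shows nothing, because its two effects cancel. No cancellation is possible in the experiment on the later variable $X_2$. That experiment leaves $e_3+X_1$ untouched, so the residual has slope $-1$ on $X_2$.

Correcting this coefficient gives the residual $X_3+X_2=e_3+X_1$. The last wrong coefficient is now that of $X_1$, and the experiment on $X_1$ shows slope $1$. A second correction leaves $e_3$, which responds to neither experiment.

## 3 PROOFS AND ALGORITHM

We first fix the terms used in the theorems.

**Definition 3.1** (Linear Model). *A linear model over $X_1,\dots,X_N$ consists of equations*

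$$X_j=\sum_{i\ne j}b_{ji}X_i+e_j \tag{1}$$

*and an arbitrary joint distribution of the errors $e_1,\dots,e_N$, with finite variances. Its graph contains $X_i\to X_j$ when $b_{ji}\ne0$, and is acyclic. Two variables are confounded when their errors are dependent.*

A linear model with explicit latent variables takes this form once their equations are substituted into the others. The error $e_j$ then collects the noise of $X_j$ and the latent contributions to it. Reading dependence of errors as the presence of a latent common cause presumes, as the original algorithm does, that latent contributions do not cancel exactly. Theorem 2.1 does not need this presumption.

"Earlier" and "last" refer to a fixed order in which every edge of the true graph points forward. The investigator need not know this order.

**Definition 3.2** (Experiment). *The experiment $\mathcal E_i$ replaces the equation for $X_i$ by $X_i=Z$, where $Z$ is independent of the error vector and $0<\operatorname{Var}(Z)<\infty$. It reveals the resulting joint distribution of $X_1,\dots,X_N$. A strategy chooses each experiment, and its final answer, as a function of the distributions seen so far.*

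**Proof of Theorem 2.1.** *Sufficiency.* Fix $j$. Say that trial coefficients $(c_i)_{i\ne j}$ *pass* if, for every $i\ne j$, the residual $R=X_j-\sum_{l\ne j}c_lX_l$ is uncorrelated with $X_i$ in $\mathcal E_i$. Passing depends only on the data, so it suffices to show that the true coefficients pass and no others do.

These experiments leave the equation for $X_j$ intact, so in each of them

$$R=e_j+\sum_{l\ne j}(b_{jl}-c_l)X_l. \tag{2}$$

If all coefficients are right, then $R=e_j$, and they pass. Otherwise let $X_i$ be the last variable whose coefficient is wrong. In $\mathcal E_i$ the variables earlier than $X_i$ are functions of the errors alone. So every term of (2) other than the one in $X_i$ is independent of $X_i=Z$, and

$$\operatorname{Cov}(R,X_i)=(b_{ji}-c_i)\operatorname{Var}(X_i). \tag{3}$$

This is not zero, so the coefficients fail.

*Necessity.* Let $M$ be any model without edges, so that $X_i=e_i$ for all $i$. A strategy that performs at most $N-1$ experiments on $M$ leaves some $X_k$ unrandomized. Choose $j\neq k$, and let $M'$ differ from $M$ only in the equation

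$$X_j=\tfrac12X_k+e_j',\qquad\text{where } e_j'=e_j-\tfrac12e_k. \tag{4}$$

Unless $X_k$ is randomized, we have $X_k=e_k$, and (4) just says $X_j=e_j$. The two models thus generate identical values under passive observation and in every experiment the strategy performs. The strategy therefore makes the same choices and gives the same answer for both, although only $M'$ has the edge $X_k\to X_j$. ∎

**Proof of Theorem 2.2.** *Sufficiency.* Once the coefficients are known, (1) expresses $e_j$ and $e_l$ as known functions of the observed variables whenever neither $X_j$ nor $X_l$ is randomized. An experiment on a third variable, or passive observation, therefore reveals their joint distribution.

*Necessity.* In the preceding construction take $e_i=L+u_i$, where $L,u_1,\dots,u_N$ are independent standard Gaussians. Then $X_j$ and $X_k$ are confounded in $M$. They are not confounded in $M'$, since $e'_j$ and $e_k$ are jointly Gaussian with covariance $1-\frac12\cdot2=0$. ∎

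This completes the proofs. The sufficiency argument also yields a procedure that uses only unconditional covariances and never searches for a causal order.

**Algorithm 3.3** (Residual Correction). *For each $j$:*

1. *Set $c_i=0$ for all $i\ne j$.*
2. *Go through the indices $i\ne j$ in any order. For each, add to $c_i$ the slope $\operatorname{Cov}(R,X_i)/\operatorname{Var}(X_i)$ of the current residual in $\mathcal E_i$.*
3. *After $N-1$ rounds of step 2, return the $c_i$ as the coefficients of the edges into $X_j$.*

To see that this is correct, note that (3) holds whenever all coefficients later than $c_i$ are right. In that case the update sets $c_i=b_{ji}$. Hence a correct final segment of the coefficients stays correct, and each round extends it by at least one until all $N-1$ are right.

## 4 DISCUSSION

What has been saved? The matrix proof is already short, but it must solve the manipulated models, identify their slopes with the entries of one common inverse, and invert again. Our proof keeps only the triangularity behind that calculation. It treats one equation at a time and never computes the response of a downstream variable. In the lower bound the two models agree value by value, so no experimental covariances have to be matched. The matrix approach retains an advantage outside the scope of these theorems: it extends to feedback, whereas we use acyclicity to choose a last variable.

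One might suspect that the lower bounds depend on admitting arbitrary error distributions or unfaithful models. They do not. The Gaussian model $M$ has the single latent cause $L$, and the corresponding $M'$ can be written with two:

$$X_k=\tfrac43L_1+v_k,\qquad X_j=\tfrac12X_k+2L_2+v_j,\qquad X_i=L_1+L_2+u_i\quad(i\ne j,k).$$

Here $L_1,L_2,v_k,v_j$ and the $u_i$ are independent centered Gaussians with variances $\frac34,\frac14,\frac23,\frac12$ and $1$. In both descriptions of $M'$, the error of $X_j$ has variance $\frac32$, covariance $0$ with the error of $X_k$, and covariance $\frac12$ with the others. All remaining variances are $2$ and all remaining covariances are $1$. So the error distributions coincide.

Both models are also faithful over the observed variables, under passive observation and in every $\mathcal E_i$ with Gaussian $Z$. That is, every conditional independence is entailed by the manipulated graph. To check this, call variables $Y_r=a_rL+n_r$ *readings* if $a_r>0$ and the $n_r$ are nondegenerate Gaussians, independent of each other and of $L$. Given any set $S$ of other readings, two readings have covariance $a_ra_s\operatorname{Var}(L\mid S)>0$. In every case except $\mathcal E_k$ on $M'$, the unmanipulated variables are readings and the randomized variable, if any, is isolated in the graph. This gives faithfulness.

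In the remaining case $X_j=\frac12L+(u_j-\frac12u_k+\frac12Z)$. The unmanipulated variables are again readings, with or without conditioning on $Z$, so only pairs containing $X_k=Z$ need checking. For a set $S$ omitting $X_j$ and $X_k$ we have $\operatorname{Cov}(Z,X_j\mid S)=\frac12\operatorname{Var}(Z)>0$. For any further variable $X_i\notin S$, the graph entails that $Z$ and $X_i$ are independent given $S$, since every path between them has the childless collider $X_j$. Conditioning on that collider gives

$$\operatorname{Cov}(Z,X_i\mid S,X_j)=-\frac{\operatorname{Cov}(Z,X_j\mid S)\operatorname{Cov}(X_i,X_j\mid S)}{\operatorname{Var}(X_j\mid S)}<0 .$$

So assuming faithfulness would not save an experiment.

The model $M$ also explains the proviso in Theorem 2.2. For $N=2$ it agrees in both experiments with the edgeless model whose errors are independent centered Gaussians of variance $2$. Only passive observation separates the two (compare the covariance condition of Hyttinen et al. 2012).

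Must the interventions break edges? Suppose that $\mathcal E_i$ only makes $X_i$ a function of its parents, its error and a recorded independent variable $Z$, with finite variances and $\operatorname{Cov}(X_i,Z)\ne0$. We then test the residual against $Z$. Equation (3) becomes $\operatorname{Cov}(R,Z)=(b_{ji}-c_i)\operatorname{Cov}(X_i,Z)$, and the sufficiency proofs are otherwise unchanged. This covers the soft interventions of the instrumental kind that Eberhardt and Scheines discuss.

They also conjecture that a condition such as additivity could replace linearity. Hyttinen et al. (2011) treat noisy-OR models, and Kekić et al. (2025) identify joint effects on an outcome with an additive mechanism. For nonlinear additive equations the identity of Theorem 1.1 is unavailable, but our argument still applies.

**Theorem 4.1** (Single Interventions, Additive Models). *Let $X_j=\sum_{i\ne j}f_{ji}(X_i)+e_j$ with continuous $f_{ji}:\mathbb R\to\mathbb R$ and an arbitrary joint distribution of the errors. Suppose that the graph with an edge $X_i\to X_j$ for each nonconstant $f_{ji}$ is acyclic. If each randomization has support $\mathbb R$, then $\mathcal E_1,\dots,\mathcal E_N$ determine every $f_{ji}$ up to an additive constant, and hence the graph.*

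**Proof.** Fix $j$. Say that continuous trial functions $g_i$ pass if $R=X_j-\sum_{l\ne j}g_l(X_l)$ is independent of $X_i$ in $\mathcal E_i$ for every $i\ne j$. They pass if all the differences $h_i=f_{ji}-g_i$ are constant. Otherwise take the last $X_i$ with $h_i$ nonconstant. In $\mathcal E_i$ we have $R=h_i(Z)+W$, where $W$ is a function of the errors alone. By continuity and full support, $h_i(Z)$ is not almost surely constant. If $R$ were independent of $Z$, then $h_i(z)+W$ would have the same distribution for almost all values $z$ of $Z$. The distribution function of $W$ would then have a nonzero period, which is impossible. ∎

With linear $f_{ji}$ and $g_i$, this argument works for any nonconstant $Z$. So Theorem 2.1 holds even without finite variances.

## 5 CONCLUSION

The bound of $N$ experiments for linear models with latent variables follows from two elementary facts. A wrong equation fails in the experiment on its last wrongly weighted variable. And in a model without edges, an edge out of a variable that is never randomized can be added and hidden in an error term. Neither fact requires computing an effect along a path, and the first needs only additivity.

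## References

F. Eberhardt (2007). *Causation and Intervention*. PhD thesis, Carnegie Mellon University.

F. Eberhardt, C. Glymour, and R. Scheines (2006). N−1 experiments suffice to determine the causal relations among N variables. In D. E. Holmes and L. C. Jain (eds.), *Innovations in Machine Learning*. Springer.

F. Eberhardt, P. O. Hoyer, and R. Scheines (2010). Combining experiments to discover linear cyclic models with latent variables. In *Proceedings of AISTATS*, PMLR 9:185–192.

F. Eberhardt and R. Scheines (n.d.). *Causal Path Computation*. Manuscript.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer (2010). Causal discovery for linear cyclic models with latent variables. In *Proceedings of the 5th European Workshop on Probabilistic Graphical Models*.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer (2011). Noisy-OR models with latent confounding. In *Proceedings of UAI*. arXiv:1202.3735.

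A. Hyttinen, F. Eberhardt, and P. O. Hoyer (2012). Learning linear cyclic causal models with latent variables. *Journal of Machine Learning Research*, 13:3387–3439.

A. Kekić, S. H. Garrido Mejia, and B. Schölkopf (2025). Learning joint interventional effects from single-variable interventions in additive models. arXiv:2506.04945.

P. Li (2026). Common-DAG support from targeted covariance changes under confounding. arXiv:2611.15052.

J. Pearl (2000). *Causality*. Cambridge University Press.

J. Peters, P. Bühlmann, and N. Meinshausen (2016). Causal inference by using invariant prediction: identification and confidence intervals. *Journal of the Royal Statistical Society, Series B*, 78(5):947–1012.

Y. Zhang and H. Li (2026). Causal network discovery from interventional count data with latent linear DAGs. arXiv:2603.25838.
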